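# Closed-Form Long-Memory Capacity of Noisy Nanopore Channels with State-Resolved Read-out

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nanopore sequencing is limited jointly by channel memory, measurement noise and random sample durations. We determine its capacity, in the limit of long pore memory, for *state-resolved* read-outs, in which each sample contains an independent noisy score for every nanopore state. With $q$ bases and $r$ reads the limit is $\min\{\ln q,rF\}$, where $F$ is the free energy of a planted directed polymer, and uniform inputs attain it. For gamma-distributed scores with either geometric duplication or i.i.d. deletion, $F$ is an explicit combination of digamma functions at every noise level. We transfer the result to two Gaussian channels with geometric duplication: vector pores with equidistant levels, and scalar pores whose level table is redrawn at each sample and known to the receiver. As the memory and then the sampling rate tend to infinity at signal-to-noise ratio $\rho$ per base, their single-read capacity tends to
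$$\min\{\ln q,\ \rho/2-\ln\rho-\psi(1+1/\rho)\}.$$
For a fixed scalar level table we do not obtain the capacity, but we prove a closed-form upper bound on the segmentation penalty.

## I. Introduction

Nanopore sequencers are a leading candidate for reading data stored in DNA. Their signal depends on the $\tau$ bases inside the pore, called the *state*, and each state is observed for a random number of noisy samples. The resulting model is the noisy nanopore channel (NNC) [2]. An earlier model [3] deletes states instead of duplicating them. Multi-letter coding theorems are known for both [3], [4].

Evaluating these capacities has proved difficult. Rameshwar and Weinberger [5] gave bounds for general memoryless noise. They also showed that the noise-free capacity is approached in two regimes: erasure noise with long memory, and fast sampling with fixed noise per sample. Exact capacities were recently found for some sticky channels whose symbol values are received without error [6], [7]. To our knowledge, no closed form is known for an NNC in a regime where noise and synchronisation errors both reduce the rate.

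McBain and Viterbo [1] isolated the obstacle. They wrote the information rate as an inter-symbol interference term minus a *segmentation penalty*, which is the information that the output carries about the durations given the input. They expressed the penalty through a soft alignment functional, estimated it numerically, and pointed out its resemblance to a directed polymer.

This paper turns that resemblance into a capacity formula. We consider read-outs that treat all states symmetrically. Along a sequence of distinct states, the alignment functional is then a polymer whose weights are independent given the true path. An encoder could reduce the penalty by revisiting states, but we show that long memory prevents such revisits from carrying information at a positive rate. Our contributions are as follows.

- For state-resolved read-outs and i.i.d. durations, under second-moment assumptions, the capacity is $\min\{\ln q,rF\}+O(\tau^{-1/2}\ln\tau)$. The converse covers all codes (Theorem 2).
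- For gamma scores with geometric duplication or i.i.d. deletion, the limit has a closed form at all parameter values (Theorem 1 and Corollary 1).
- For equidistant vector pores and randomly modulated scalar pores in Gaussian noise, with geometric duplication, we obtain the capacity in the limit of long memory and fast sampling (Theorem 3).
- For every fixed level table with Gaussian noise and geometric duplication, we bound the segmentation penalty in closed form. In the fast-sampling limit the bound is the exact supremum over pores of all dimensions (Theorem 4).

The polymer computation rests on known integrable models: the log-gamma polymer [8], the strict-weak polymer [9], and their Brownian limit [10]. The log-gamma value of $F$ can also be extracted from the moment formulas of [11]. Planted polymers were studied as tracking problems in [12] and, including log-gamma observations, in [13]. We include a short derivation using product shock measures, an idea from interacting particle systems [14], but we do not claim the solvability of these polymers as new. Jeong and Pernice [15] related uniform codes for the binary deletion channel to a planted polymer, and proposed the strict-weak polymer as a solvable analogue. What is new here is that solvable polymers give operational capacities, with matching converses.

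Section II defines the channels, and Section III computes their soft alignment rates. Section IV proves the capacity theorem. Section V treats Gaussian noise, and Section VI evaluates the resulting thresholds.

### A. Notation

Information is measured in nats, and $h_b$ is the binary entropy function. We write $\mathrm{Gam}(a)$ for the gamma law with shape $a$ and unit scale, and $\psi$ for the digamma function. For $z>0$, define
$$g(z)=\psi(1+z)-\ln z,\qquad \phi(z)=\frac1{2z}-g(z).$$
Binet's second formula gives
$$\phi(z)=2\int_0^\infty\frac{u\,du}{(u^2+z^2)(e^{2\pi u}-1)}.\tag{1}$$
Hence $0<\phi(z)<1/(12z^2)$, and $\phi(z)\sim1/(12z^2)$ as $z\to\infty$.

## II. Noisy Nanopore Channels

Let $\mathcal B$ be an alphabet of $q\ge2$ bases and let $\Omega=\mathcal B^\tau$. An input $B^m$ determines the states $S_i=(B_{i-\tau+1},\dots,B_i)$, starting from a known state $S_0$. The durations $K_1,K_2,\dots$ are i.i.d. non-negative integers, independent of the input, with mean $\mu>0$ and finite variance. Put $T_m=K_1+\dots+K_m$.

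Repeating each $S_i$ exactly $K_i$ times gives the sample states $Z^{T_m}$. These pass through a memoryless *read-out* $W(y|s)$ to give $Y^{T_m}$. Two duration laws are of special interest.

- *Geometric duplication:* $K$ is geometric on $\{1,2,\dots\}$ with mean $\mu>1$.
- *Deletion:* $K=0$ with probability $d\in(0,1)$, and $K=1$ otherwise.

The receiver observes $r$ reads of the same input, with independent durations and noise. We denote them collectively by $\mathbf Y$. The capacity $C_\tau$ is the supremum of the rates, in nats per base, that are achievable with vanishing average error probability.

**Definition 1 (State-resolved read-out).** Let $P_0,P_1$ be mutually absolutely continuous laws, with $w=dP_1/dP_0$ and $\mathbb E_{P_1}[\ln^2w]<\infty$. Each sample is a vector $Y_t=(Y_t(s))_{s\in\Omega}$. Given $Z_t$, its components are independent, with $Y_t(Z_t)\sim P_1$ and $Y_t(s)\sim P_0$ for $s\ne Z_t$. We write $D=D(P_1\|P_0)$.

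We use three examples, with noise parameters $\theta,\sigma>0$.

| Read-out | $P_0$ | $P_1$ | $w(y)$ | $D$ |
|---|---|---|---|---|
| Blockade | $\mathrm{Gam}(\theta+1)$ | $\mathrm{Gam}(\theta)$ | $\theta/y$ | $1/\theta-g(\theta)$ |
| Pulse | $\mathrm{Gam}(\theta)$ | $\mathrm{Gam}(\theta+1)$ | $y/\theta$ | $g(\theta)$ |
| Orthogonal | $\mathcal N(0,\sigma^2)$ | $\mathcal N(1,\sigma^2)$ | $e^{(2y-1)/(2\sigma^2)}$ | $1/(2\sigma^2)$ |

**Definition 2 (Gaussian pores).** Let $N_t$ be white Gaussian noise with variance $\sigma^2$ per coordinate.

1. A *fixed pore* has $Y_t=f(Z_t)+N_t$ for a level map $f:\Omega\to\mathbb R^k$. It is *$\varepsilon$-equidistant* if $\big|\,\|f(s)-f(s')\|^2-2\,\big|\le\varepsilon$ for all $s\ne s'$.
2. A *modulated pore* has the scalar output $Y_t=f_t(Z_t)+N_t$. The levels $f_t(s)$ are i.i.d. over states, samples and reads, with a fixed bounded law of zero mean and unit variance. The table $f_t$ is given to the receiver as part of the sample, and is unknown to the encoder.

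The channel of [1] is a fixed pore with $k=1$. The orthogonal read-out is $0$-equidistant. Normalised random sign vectors give $\varepsilon$-equidistant pores in dimension $O(\tau/\varepsilon^2)$. Equidistant and modulated pores are idealisations of devices that probe each state in several ways, for example by varying the voltage [16].

## III. Soft Alignment Rates

### A. The Soft Alignment Functional

Fix a state-resolved read-out. For states $s^\ell$ and an output $y^t$, define
$$\Lambda(s^\ell,y^t)=\sum_{k^\ell}\mathbb P(K^\ell=k^\ell\mid T_\ell=t)\prod_{u=1}^t w\big(y_u(z_u)\big),$$
where $z^t$ is $s^\ell$ repeated according to $k^\ell$. Let $Q_\ell$ be the law of an output with length distributed as $T_\ell$ and all components drawn independently from $P_0$. Then $\Lambda(s^\ell,\cdot)$ is the density of the channel output with respect to $Q_\ell$. Its logarithm plays the role of the Soft-DTW functional of [1].

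In the rest of this section the input $s^\ell$ is known and its states are distinct. The law of $\Lambda_\ell=\Lambda(s^\ell,Y^{T_\ell})$ then depends on neither $s^\ell$ nor $\Omega$. Bayes' rule gives
$$P(K^\ell\mid Y^{T_\ell})=\frac{P(K^\ell\mid T_\ell)}{\Lambda_\ell}\prod_u w(Y_u(Z_u)).$$
Taking expected logarithms,
$$F_\ell:=\mathbb E\ln\Lambda_\ell=\ell\mu D-I(K^\ell;Y^{T_\ell}\mid T_\ell).\tag{2}$$
Since $F_\ell$ is a divergence, it is non-negative.

**Lemma 1 (Near-additivity).** The limit $F=\lim_\ell F_\ell/\ell$ exists, and
$$\ell F\le F_\ell\le\ell F+H(T_\ell),\qquad H(T_\ell)\le1+\ln(1+\ell\mu).$$
Moreover, $\operatorname{Var}(\ln\Lambda_\ell)=O(\ell)$ along powers of two.

*Proof.* Split a sequence of $\ell+\ell'$ states after state $\ell$. Bayes' rule for the boundary $T_\ell$ gives
$$\ln\Lambda_{\ell+\ell'}=\ln\Lambda_\ell+\ln\Lambda'_{\ell'}+\Delta,\qquad \Delta=\ln\frac{P(T_\ell\mid T_{\ell+\ell'})}{P(T_\ell\mid Y^{T_{\ell+\ell'}})},$$
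where $\Lambda'_{\ell'}$ is a copy of $\Lambda_{\ell'}$ independent of $\Lambda_\ell$. The mean of $-\Delta$ is a conditional mutual information, and lies in $[0,H(T_\ell)]$. Thus $F_\ell$ is subadditive, and $F=\inf_\ell F_\ell/\ell$. Also $F_{j\ell}\ge j(F_\ell-H(T_\ell))$ for all $j$, which gives the upper bound. The entropy bound follows by comparison with a geometric law of the same mean.

Now take $\ell'=\ell$. Given $T_{2\ell}$, the boundary has at most $T_{2\ell}+1$ values. Under either conditioning in $\Delta$, therefore,
$$\mathbb P\big(-\ln P(T_\ell\mid\cdot)>\ln(T_{2\ell}+1)+x\big)\le e^{-x}.$$
Jensen's inequality gives $\mathbb E\ln^2(T_{2\ell}+e)\le\ln^2(2\ell\mu+e)$, so $\|\Delta\|_2=O(\ln2\ell)$. The standard deviation $\varsigma_\ell$ of $\ln\Lambda_\ell$ then satisfies $\varsigma_{2\ell}\le\sqrt2\,\varsigma_\ell+O(\ln2\ell)$. The moment assumptions give $\varsigma_1<\infty$. Dividing by $\sqrt{2\ell}$ and summing over powers of two proves the last claim. ∎

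By (2), $\mu D-F$ is the segmentation penalty per base along distinct states.

**Theorem 1 (Exact soft alignment rates).** Let $\theta>0$.

(a) For the blockade read-out with geometric duplication,
$$F=F_{\rm dup}(\mu,\theta):=\phi\Big(\frac\theta\mu\Big)+(\mu-1)\,\phi\Big(\theta-\frac\theta\mu\Big).$$

(b) For the pulse read-out with deletion,
$$F=F_{\rm del}(d,\theta):=g\Big(\frac{\theta}{1-d}\Big)-d\,g\Big(\frac{\theta d}{1-d}\Big).$$

In both cases we show that the posterior alignment, traced backwards, moves with a beta-distributed probability at each step. If $U\sim\mathrm{Beta}(\alpha,\beta)$ and $p=\alpha/(\alpha+\beta)$, then $\mathbb E[-U\ln U]=p\,[\psi(\alpha+\beta+1)-\psi(\alpha+1)]$. Hence
$$h_b(p)-\mathbb Eh_b(U)=p\,g(\alpha)+(1-p)\,g(\beta)-g(\alpha+\beta).\tag{3}$$

We also use the beta–gamma identity. The variables $X\sim\mathrm{Gam}(a)$ and $X'\sim\mathrm{Gam}(a')$ are independent exactly when $X+X'\sim\mathrm{Gam}(a+a')$ and $X/(X+X')\sim\mathrm{Beta}(a,a')$ are independent.

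### B. Proof of Theorem 1(a)

Put $p=1/\mu$, $\alpha=p\theta$ and $\beta=(1-p)\theta$. Index an infinite sequence of distinct states by $j\in\mathbb Z$, and let $M_t$ be the index occupied at sample $t$. The steps $\xi_t=M_t-M_{t-1}$ are i.i.d. Bernoulli$(p)$.

*Step 1: an invariant law.* Let $\Pi_i$ be the law of independent variables $(U(j))_{j\in\mathbb Z}$ with
$$U(j)\sim\mathrm{Beta}(\alpha,\beta+1)\quad(j\le i),\qquad U(j)\sim\mathrm{Beta}(\alpha+1,\beta)\quad(j>i).$$
Relative to $\mathrm{Beta}(\alpha,\beta)$, these two marginals have densities $(1-u)/(1-p)$ and $u/p$. Consider the recursion
$$U_t(j)=\frac{Y_t(j)U_{t-1}(j)}{Y_t(j)U_{t-1}(j)+Y_t(j-1)\big(1-U_{t-1}(j-1)\big)}.\tag{4}$$
The centred field $U_t(M_t+\cdot)$ is a Markov chain driven by the i.i.d. pairs $(\xi_t,Y_t(M_t+\cdot))$. We claim that $\Pi_0$ is invariant for this chain.

Suppose the centred field has law $\Pi_0$ at time $t-1$, and shift coordinates so that $M_t=0$. Then $U_{t-1}$ has law $p\Pi_{-1}+(1-p)\Pi_0$. The two components differ only at $j=0$. The mixture is therefore a product law, with
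$$U_{t-1}(M_t)\sim\mathrm{Beta}(\alpha,\beta).\tag{5}$$
The sample $Y_t$ is independent of this field. Its shape parameter is $\alpha+\beta$ at $j=0$ and $\alpha+\beta+1$ elsewhere. By the beta–gamma identity, all the following variables are independent:
$$Y_t(j)U_{t-1}(j)\sim\mathrm{Gam}(\alpha+\mathbb 1[j>0]),\qquad Y_t(j)\big(1-U_{t-1}(j)\big)\sim\mathrm{Gam}(\beta+\mathbb 1[j<0]).$$
Each is used for exactly one index in (4), so $U_t\sim\Pi_0$, as claimed.

*Step 2: the posterior.* Take a stationary version of the chain for $t\le0$, and fix $M_0=\ell$. Let $\mathcal G_n$ be generated by the uncentred fields $U_{-n}$ and $Y_{-n+1},\dots,Y_0$. By (4), these $\sigma$-fields increase to a limit $\mathcal G$.

Given $M_{-n},\dots,M_0$, the field $U_{-n}$ has law $\Pi_{M_{-n}}$ and is independent of the later samples. Put $A_{-n}(j)=(d\Pi_j/d\Pi_0)(U_{-n})$. The posterior of the path given $\mathcal G_n$ is proportional to
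$$A_{-n}(M_{-n})\prod_{t=-n+1}^{0}P(\xi_t)\,w(Y_t(M_t)).\tag{6}$$
Its forward recursion is
$$A_t(j)=\frac{\theta}{Y_t(j)}\big[pA_{t-1}(j-1)+(1-p)A_{t-1}(j)\big].$$
We claim that
$$U_t(j)=\frac{pA_t(j-1)}{pA_t(j-1)+(1-p)A_t(j)}.\tag{7}$$
At $t=-n$ this follows from the two densities in Step 1. If it holds at $t-1$, the two terms in the denominator of (4) are
$$\frac{\theta pA_{t-1}(j-1)}{A_t(j)}\qquad\text{and}\qquad\frac{\theta(1-p)A_{t-1}(j-1)}{A_t(j-1)},$$
so it holds at $t$. From (6) and (7),
$$\mathbb P(\xi_t=1\mid\mathcal G_n,\xi_{t+1},\dots,\xi_0)=U_{t-1}(M_t).$$
The right side does not depend on $n$, so the same formula holds given $\mathcal G$.

*Step 3: the entropy.* For $1\le i\le\ell$, let $K_i$ count the times $t\le0$ with $M_t=i$. These counts are i.i.d. geometric with mean $\mu$. The vector $K^\ell$ is equivalent to the string $\xi_0,\xi_{-1},\dots$ stopped at its $\ell$-th one. The chain rule gives
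$$H(K^\ell\mid\mathcal G)=\sum_{t\le0}\mathbb E\big[\mathbb 1[M_t\ge1]\,h_b(U_{t-1}(M_t))\big]=\ell\mu\,\mathbb Eh_b(U).$$
Here we used (5), and the fact that the indicator depends only on the steps after time $t$, which are independent of $U_{t-1}(M_t)$.

If $T_\ell$ is also given, then (6) makes the posterior of $K^\ell$ proportional to $\prod_{t>-T_\ell}w(Y_t(M_t))$. This is the posterior in the original channel with $\ell$ states. Thus $H(K^\ell\mid Y^{T_\ell})=H(K^\ell\mid\mathcal G,T_\ell)$, which is within $H(T_\ell)=o(\ell)$ of $\ell\mu\,\mathbb Eh_b(U)$.

Since $H(K)=\mu h_b(p)$ and $D=1/\theta-g(\theta)$, equations (2) and (3) yield
$$F=\mu\big[1/\theta-p\,g(\alpha)-(1-p)g(\beta)\big]=\mu\big[p\,\phi(\alpha)+(1-p)\phi(\beta)\big].\qquad∎$$

### C. Proof of Theorem 1(b)

Put $p=1-d$, $\alpha=\theta$ and $\beta=\theta d/(1-d)$, so that $p=\alpha/(\alpha+\beta)$. We exchange the two axes of the alignment. Now $t$ indexes the input, $\xi_t=K_t$, and $M_t=T_t-T_\ell$.

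Let $Y_t(j)$ be the score of state $t$ in the output sample at position $j$, padded with independent $P_0$ variables so that $j$ ranges over $\mathbb Z$. It is $\mathrm{Gam}(\alpha+1)$ if $\xi_t=1$ and $j=M_t$, and $\mathrm{Gam}(\alpha)$ otherwise.

Let $\Pi_i$ now be the law of independent variables $V(j)\sim\mathrm{Gam}(\beta+\mathbb 1[j\le i])$. Give the receiver side information $V_0\sim\Pi_{M_0}$, and put $A_0(j)=(d\Pi_j/d\Pi_0)(V_0)$. The forward recursion is
$$A_t(j)=(1-p)A_{t-1}(j)+p\,\frac{Y_t(j)}\alpha A_{t-1}(j-1).$$
Define $V_t(j)=\beta A_t(j)/A_t(j-1)$, which agrees with the side information at $t=0$. Set
$$\Sigma_t(j)=V_{t-1}(j)+Y_t(j),\qquad U_t(j)=Y_t(j)/\Sigma_t(j).$$
Then $A_t(j)=A_{t-1}(j-1)\Sigma_t(j)/(\alpha+\beta)$. It follows that the backward probability of $\xi_t=1$ is $U_t(M_t)$, and that
$$V_t(j)=\Sigma_t(j)\big(1-U_t(j-1)\big).\tag{8}$$

Suppose $V_{t-1}(M_{t-1}+\cdot)\sim\Pi_0$, and centre coordinates at $M_t$. Only the pair $(V_{t-1}(0),Y_t(0))$ has a law that depends on $\xi_t$. After averaging over $\xi_t$, its density relative to $\mathrm{Gam}(\beta)\times\mathrm{Gam}(\alpha)$ is
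$$(1-p)\frac v\beta+p\frac y\alpha=\frac{v+y}{\alpha+\beta}.$$
Hence all the variables
$$\Sigma_t(j)\sim\mathrm{Gam}(\alpha+\beta+\mathbb 1[j\le0]),\qquad U_t(j)\sim\mathrm{Beta}(\alpha,\beta+\mathbb 1[j<0])$$
are independent. By (8) and the beta–gamma identity, the centred field $V_t$ again has law $\Pi_0$.

By induction, $U_t(M_t)\sim\mathrm{Beta}(\alpha,\beta)$ for every $t$. The chain rule gives $H(K^\ell\mid V_0,Y_1,\dots,Y_\ell)=\ell\,\mathbb Eh_b(U)$. Revealing $T_\ell=-M_0$ makes the side information and padding irrelevant, and changes this entropy by at most $\ln(\ell+1)$. Since $\mu D=p\,g(\alpha)$, equations (2) and (3) give $F=g(\alpha+\beta)-d\,g(\beta)$. ∎

## IV. Long-Memory Capacity

We now show that $F$ determines the capacity.

**Theorem 2 (Long-memory capacity).** Fix $q$, $r$, a duration law as in Section II, and a pair $(P_0,P_1)$ as in Definition 1. For the corresponding state-resolved read-out, as $\tau\to\infty$,
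$$C_\tau=\min\{\ln q,\ rF\}+O\big(\tau^{-1/2}\ln\tau\big).$$
The same estimate holds for the lower and upper limits, as $m\to\infty$, of $I(B^m;\mathbf Y)/m$ under i.i.d. uniform bases.

**Corollary 1 (Closed forms).** For the blockade read-out with geometric duplication,
$$\lim_{\tau\to\infty}C_\tau=\min\Big\{\ln q,\ r\phi\Big(\frac\theta\mu\Big)+r(\mu-1)\phi\Big(\theta-\frac\theta\mu\Big)\Big\}.$$
For the pulse read-out with deletion, the limit is $\min\{\ln q,\,rF_{\rm del}(d,\theta)\}$.

The theorem also gives a threshold for sequencing without coding. A uniformly random strand has limiting equivocation $(\ln q-rF)^+$ per base, which vanishes exactly when $rF\ge\ln q$. With constant durations, $F=\mu D$, and the orthogonal read-out reduces to the classical setting of orthogonal tree codes [17].

For the proof, let $\ell$ be the largest power of two not exceeding $\sqrt\tau/2$. A *frame* consists of $n=\ell^2$ states, divided into $\ell$ *blocks* of $\ell$ states. Note that $n\le\tau/4$ and $n+2\ell\le\tau$. Let $G$ list the output lengths of all blocks in all reads. For a single frame, define
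$$\underline I=\frac1nI(B^n;\mathbf Y\mid S_0,G)-\frac r\ell H(T_\ell),\qquad \overline I=\frac1n\max I(S^n;\mathbf Y\mid G).$$
In $\underline I$, the state $S_0$ and the bases are independent and uniform. The maximum in $\overline I$ is over all laws on admissible state sequences, with any initial state. Lemma A1 shows that, for every memoryless read-out,
$$\underline I\le C_\tau\le\min\{\ln q,\overline I\},\tag{9}$$
and that the uniform-input rate obeys the same bounds. It remains to estimate both sides.

### A. Proof of Theorem 2: Converse

Call a state *periodic* if, as a word, it has a period smaller than $\ell$. If $s_i=s_{i+k}$ with $0<k<\ell$, then $s_i$ has period $k$. A block without periodic states therefore consists of distinct states.

We claim that the periodic states of a frame are consecutive windows of a single periodic word. This is an argument of Fine–Wilf type [18]. Let $i\le j$ be the first and last periodic indices, with periods $k,k'<\ell$. We show by induction on $u\in(i,j]$ that the word $b_{i-\tau+1}\cdots b_u$ has period $k$. Since
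$$u-k-k'\ge i+1-2\ell\ge j-\tau+1,$$
all positions in the following chain lie in the window of $s_j$:
$$b_u=b_{u-k'}=b_{u-k'-k}=b_{u-k}.$$
The outer equalities use the period $k'$, and the middle one uses the induction hypothesis. This proves the claim.

Let $E$ record the interval $[i,j]$ and the states in it, or the fact that no state is periodic. The states are determined by $k$ and $k$ bases, so $E$ takes at most $1+n^2q^\ell$ values. Block outputs are conditionally independent given their inputs, and $G$ is independent of the input. Hence
$$I(S^n;\mathbf Y\mid G)\le H(E)+\sum_{\text{blocks}}I(S_{\rm block};\mathbf Y_{\rm block}\mid E).$$

Fix $E$. A block inside the interval is known and contributes nothing. Any other block contributes at most the mean divergence of its output law from $Q_\ell^{\otimes r}$. For a block disjoint from the interval, this divergence is $rF_\ell$. At most two blocks remain, and by convexity each has divergence at most $r\ell\mu D$. Lemma 1 now gives
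$$\overline I\le\frac{rF_\ell}\ell+\frac{\ln(1+n^2q^\ell)+2r\ell\mu D}{n}=rF+O\Big(\frac{\ln\ell}\ell\Big).\tag{10}$$

### B. Proof of Theorem 2: Achievability

The inputs that follow $S_0$ form a $q$-ary tree of depth $n$. Call $S_0$ *good* if all nodes at depths $1,\dots,n$ carry different states. Nodes at equal depth always do, because $n\le\tau$. A coincidence between depths $i<i'$ requires letters $i+u$ and $i'+u$ of $S_0$ to agree for $1\le u\le\tau-i'$. Thus $S_0$ is good with probability at least $1-n^2q^{n-\tau}$.

Fix a good $S_0$. For a candidate input $b\in\mathcal B^n$, let $L_j(b)$ be the product over reads of the functional $\Lambda$, evaluated on the $j$-th block of its states and the $j$-th block of the output. For the true input, the variables $\lambda_j=\ln L_j(B^n)$ are i.i.d. with mean $rF_\ell$ and variance $O(\ell)$. The conditional mutual information given this $S_0$ and $G$ is
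$$I_0=\mathbb E\Big[\sum_{j=1}^\ell\lambda_j-\ln\bar L\Big],\qquad \bar L=q^{-n}\sum_b\prod_{j=1}^\ell L_j(b).$$

Let $\mathcal A_j$ contain the candidates that first differ from $B^n$ in block $j$, and add $B^n$ itself to $\mathcal A_\ell$. Then $|\mathcal A_j|\le q^{n-(j-1)\ell}$, and
$$\bar L=\sum_{j=1}^\ell\eta_j\,q^{-(j-1)\ell}e^{\lambda_1+\dots+\lambda_j},\qquad \eta_j=q^{(j-1)\ell-n}\sum_{b\in\mathcal A_j}\frac{L_j(b)}{L_j(B^n)}\prod_{i>j}L_i(b).$$

Given $B^n$, the blocks are independent. The quotient in $\eta_j$ is a likelihood ratio and has mean one. For $i>j$, goodness implies that $L_i(b)$ uses only scores with law $P_0$, so it also has mean one. Therefore $\mathbb E\eta_j\le1$, and Jensen's inequality gives $\mathbb E\ln\sum_j\eta_j\le\ln\ell$. It follows that
$$\begin{aligned}I_0&\ge\mathbb E\min_{1\le j\le\ell}\Big[(j-1)\ell\ln q+\sum_{i>j}\lambda_i\Big]-\ln\ell\\ &\ge(\ell-1)\min\{\ell\ln q,\ rF_\ell\}-2\sqrt{\ell\operatorname{Var}\lambda_1}-\ln\ell.\end{aligned}$$
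The second line applies Doob's maximal inequality to the centred sums, read in reverse order.

The remaining values of $S_0$ contribute non-negative information. Dividing by $n=\ell^2$ and using Lemma 1,
$$\underline I\ge\min\{\ln q,rF\}-O\Big(\frac{\ln\ell}\ell\Big).\tag{11}$$
Equations (9)–(11) prove the theorem. ∎

## V. Gaussian Channels via Comparison

### A. Two Comparison Lemmas

Write $W'\preceq W$ if $W$ is *less noisy* than $W'$. This means that $I(V;Y')\le I(V;Y)$ for every Markov chain $V\to Z\to(Y,Y')$. The inequality extends to sequences of samples: replace one sample at a time, conditioning on the others. In particular, both $\underline I$ and $\overline I$ are monotone in this order. Let $W_\theta$ denote the blockade read-out.

**Lemma 2 (Gamma–Gaussian comparison).** Let $W$ be the orthogonal read-out or a modulated pore. There is a constant $c$, independent of $\Omega$ and $\sigma$, such that
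$$W_{\sigma^2+c}\preceq W\quad\text{for all }\sigma>0,\qquad W\preceq W_{\sigma^2-c}\quad\text{for }\sigma^2>c.$$
For the orthogonal read-out one may take $c=3$.

*Proof.* For an input law $\pi$ and a vector $\delta$ with $\sum_s\delta_s=0$, let
$$\chi_W(\pi,\delta)=\int\frac{\big(\sum_s\delta_sW(y|s)\big)^2}{\sum_s\pi_sW(y|s)}\,dy.$$
The second derivative of $I(Z;Y)$ at an interior point $\pi$ in direction $\delta$ is $-\chi_W$. If $\chi_{W'}\le\chi_W$ everywhere, then $I(Z;Y)-I(Z;Y')$ is concave in $\pi$. Since $I(V;Y)=I(Z;Y)-I(Z;Y\mid V)$, this implies $W'\preceq W$, which is van Dijk's criterion [19].

*Lower bounds.* Suppose a statistic $\zeta$ satisfies $\mathbb E[\zeta\mid s]=\delta_s$ and $\mathbb E[\zeta^2\mid s]\le v\|\delta\|^2$ for all $s$. The Cauchy–Schwarz inequality then gives $\chi_W\ge\|\delta\|^2/v$. We use the following choices, where $f_{\max}$ bounds the absolute value of the modulated levels.

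| Read-out | $\zeta$ | $v$ |
|---|---|---|
| Blockade | $\sum_s\delta_s(\theta+1-Y(s))$ | $\theta+1$ |
| Orthogonal | $\sum_s\delta_sY(s)$ | $\sigma^2+1$ |
| Modulated | $Y\sum_s\delta_sf(s)$ | $\sigma^2+f_{\max}^2$ |

*Upper bounds.* The function $\chi_W$ is convex in $\pi$, so it suffices to take $\pi$ concentrated on one state $s$. Under this input, let $R_{s'}=W(Y|s')/W(Y|s)$, which has mean one. By symmetry, $\kappa_1=\mathbb E[R_{s'}R_{s''}]$ and $\kappa_2=\mathbb E[R_{s'}^2]$ do not depend on the distinct states $s,s',s''$. Expanding the square,
$$\chi_W=(\kappa_1-1)\delta_s^2+(\kappa_2-\kappa_1)\sum_{s'\ne s}\delta_{s'}^2.$$

For the blockade read-out, $R_{s'}=Y(s)/Y(s')$. Hence $\kappa_1=(\theta+1)/\theta$ and $\kappa_2=(\theta+1)/(\theta-1)$, and $\chi_W\le\|\delta\|^2/(\theta-2)$ for $\theta>2$.

For Gaussian noise, put $x=1/\sigma^2$. Then
$$\kappa_1=\mathbb E\,e^{x\langle f(s')-f(s),\,f(s'')-f(s)\rangle},\qquad\kappa_2=\mathbb E\,e^{x\|f(s')-f(s)\|^2}.$$
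In the orthogonal case, both coefficients are at most $e^{2x}-e^x\le x/(1-2x)=1/(\sigma^2-2)$ for $\sigma^2>2$. In the modulated case, $\kappa_1=1+x+O(x^2)$ and $\kappa_2=1+2x+O(x^2)$. Both coefficients are then at most $1/(\sigma^2-c')$ for $\sigma^2>c'$, with a suitable constant $c'\ge1$.

Comparing the lower and upper bounds proves the lemma, with $c=3$ and $c=\max\{f_{\max}^2+2,\,c'+1\}$, respectively. ∎

**Lemma 3 (Distance comparison).** Let $V$ take finitely many values. For a vector-valued map $x$, put $\mathcal I(x)=I(V;x(V)+N)$, where $N$ is white Gaussian noise of variance $\sigma^2$. Let $V'$ be a conditionally independent draw from the posterior of $V$ in this channel. For any other map $x'$, in any dimension,
$$\mathcal I(x')\le\mathcal I(x)+\frac1{4\sigma^2}\mathbb E\big[\|x'(V)-x'(V')\|^2-\|x(V)-x(V')\|^2\big].$$

*Proof.* We use the following result from [20]. For a square-integrable random vector $X$ and independent standard Gaussian noise $N_0$, the information $I(X;HX+N_0)$ is a concave function of $H^{\mathsf T}H$, with gradient $\frac12\mathbb E\operatorname{Cov}(X\mid HX+N_0)$.

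Take $X$ to be the indicator vector $e_V$, and let $H$ have columns $x(v)/\sigma$. The gradient is then $\frac14\mathbb E[(e_V-e_{V'})(e_V-e_{V'})^{\mathsf T}]$. The claim is the tangent inequality for this concave function. It extends to singular matrices by continuity. ∎

### B. Capacity at High Sampling Rates

We hold the signal-to-noise ratio (SNR) per base, $\rho=\mu/\sigma^2$, fixed as $\mu$ grows. This models faster sampling at a fixed noise spectral density.

**Theorem 3 (Gaussian capacity).** Fix $q$, $r$ and $\rho>0$. Consider geometric duplication with $\sigma^2=\mu/\rho$, and let
$$C(\rho)=\min\Big\{\ln q,\ r\Big[\frac\rho2-\ln\rho-\psi\Big(1+\frac1\rho\Big)\Big]\Big\}.$$
As $\mu\to\infty$, modulated pores satisfy
$$\limsup_{\tau\to\infty}|C_\tau-C(\rho)|=O(1/\mu).$$
For any sequence of $\varepsilon$-equidistant fixed pores, the same upper limit is at most $r\rho\varepsilon/2+O(1/\mu)$.

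*Proof.* Consider first a modulated pore or the orthogonal read-out. Apply Lemma 2 to both sides of (9), and then use (10), (11) and Theorem 1 for the blockade read-out. Every limit point of $C_\tau$ lies between
$$\min\{\ln q,\,rF_{\rm dup}(\mu,\sigma^2+c)\}\quad\text{and}\quad\min\{\ln q,\,rF_{\rm dup}(\mu,\sigma^2-c)\}.\tag{12}$$
For $\theta=\mu/\rho\pm c$, the first term of $F_{\rm dup}$ is $\phi(1/\rho)+O(1/\mu)$. The second is $O(1/\mu)$ by (1). The bracket in $C(\rho)$ equals $\phi(1/\rho)$, which proves the claim for these read-outs.

Now compare an $\varepsilon$-equidistant pore with the orthogonal read-out. Let $\mathbf Z$ denote the sample states of a frame in all reads. Then
$$I(S^n;\mathbf Y\mid G)=I(\mathbf Z;\mathbf Y\mid G)-I(\mathbf Z;\mathbf Y\mid S^n,G),$$
and the same identity holds given $S_0$. Squared distances in the two channels differ by at most $\varepsilon$ per sample, and a frame has $rn\mu$ samples on average. Lemma 3, applied in both directions, shows that each term on the right changes by at most $\varepsilon rn\mu/(4\sigma^2)$. Thus $\underline I$ and $\overline I$ change by at most $r\rho\varepsilon/2$. ∎

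### C. The Largest Segmentation Penalty

We return to arbitrary fixed pores, including scalar ones, with a single read. Their segmentation penalty is $\limsup_m I(K^m;Y^{T_m}\mid S^m)/m$, which is $\mu R_{\rm seg}$ in the notation of [1]. We normalise the levels by requiring
$$\mathbb E\|f(S_i)-f(S_j)\|^2\le2\quad\text{for all }i,j.\tag{13}$$
Any pore and source satisfy (13) after a common rescaling of $f$ and $\sigma$.

**Theorem 4 (Extremal penalty).** For geometric duplication, let $\mathcal P(\mu,\sigma)$ be the supremum of the segmentation penalty over all fixed pores, of any memory and dimension, and all sources satisfying (13). For every $\mu>1$ and $\sigma>0$,
$$\mathcal P(\mu,\sigma)\le\frac{\mu}{2\sigma^2}-F_{\rm dup}(\mu,\sigma^2+3).$$
As $\mu\to\infty$ with $\rho=\mu/\sigma^2$ fixed, both sides tend to $\ln\rho+\psi(1+1/\rho)$.

*Proof.* Let $F_{\rm orth}$ be the value of $F$ for the orthogonal read-out. We first show that
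$$\mathcal P(\mu,\sigma)=\frac\mu{2\sigma^2}-F_{\rm orth}.\tag{14}$$

Condition on $T_m$ and apply Lemma 3 with $V=K^m$. Let $x$ map a segmentation to the signal of $m$ distinct orthogonal states. Let $x'$ map it to the signal with levels $f(S_1),\dots,f(S_m)$. The law of $(V,V')$ does not depend on $S^m$.

A sample at which the two alignments differ contributes $2$ to the squared distance under $x$. By (13), it contributes at most $2$ on average under $x'$. The correction term in Lemma 3 therefore has non-positive mean over the source. Equation (2) and $H(T_m)=o(m)$ give the upper bound in (14).

For the lower bound, use the orthogonal read-out with uniform bases, and fix any block length $\ell$. The block output lengths $G$ are functions of $K^m$, so
$$I(K^m;Y^{T_m}\mid S^m)\ge I(K^m;Y^{T_m}\mid S^m,G).$$
The right side is a sum of non-negative terms over blocks. By (2), each block of distinct states contributes $\ell\mu D-F_\ell$. Beyond the first $\tau$ positions, a block has distinct states with probability at least $1-\ell q^{\ell-\tau}$. Letting $m$, $\tau$ and $\ell$ tend to infinity in turn proves (14).

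Finally, take $r=1$ and $q$ large in (12), and compare with Theorem 2. Since $F$ does not depend on $q$, this gives $F_{\rm orth}\ge F_{\rm dup}(\mu,\sigma^2+3)$ for all $\sigma$, and $F_{\rm orth}\le F_{\rm dup}(\mu,\sigma^2-3)$ for $\sigma^2>3$. Both bounds tend to $\phi(1/\rho)=\rho/2-g(1/\rho)$. ∎

This complements the jump-reliability bound of [1], whose penalty is at least $I(K_1;T_2)>0$ at every noise level. The new bound tends to zero as $\sigma\to\infty$. It is not useful at the high per-sample SNRs considered in the device comparisons of [1].

## VI. Numerical Results

We evaluate the limiting formula of Theorem 3 for DNA, where $q=4$. Let $\rho^*$ be the smallest SNR per base and per read at which $C(\rho)$ reaches two bits per base. It solves $r\phi(1/\rho^*)=\ln4$. With constant durations and the orthogonal read-out, Theorem 2 gives the threshold $2\ln4/r$ instead.

| Reads $r$ | 1 | 2 | 4 | 8 | 16 |
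|---|---|---|---|---|---|
| Threshold, geometric durations | 5.58 | 3.53 | 2.31 | 1.55 | 1.06 |
| Threshold, constant durations | 2.77 | 1.39 | 0.69 | 0.35 | 0.17 |
| Loss (dB) | 3.0 | 4.1 | 5.2 | 6.5 | 7.9 |

The loss grows with $r$ because every read pays its own segmentation penalty. As $\rho\to0$, the number of reads needed for the full rate is asymptotically $12\ln4/\rho^2$, compared with $2\ln4/\rho$ for constant durations.

The formula also determines the best translocation speed in this limit. Suppose the device provides SNR $\rho_0$ per second and reads $\nu$ bases per second. With $z=\nu/\rho_0$, the throughput is
$$\nu\,C(\rho_0/\nu)=\min\{\nu\ln q,\ r\rho_0\,z\phi(z)\}.$$
Substituting $u=zv$ in (1) shows that $z\phi(z)$ decreases strictly to zero. The throughput therefore has a unique maximum at $\nu=\rho_0/\rho^*$, and vanishes as the speed tends to infinity.

## VII. Conclusion

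For state-resolved read-outs, the long-memory capacity of the noisy nanopore channel is the smaller of $\ln q$ and $r$ times a planted polymer free energy. This yields closed forms for gamma scores with geometric duplication or deletion. For equidistant and modulated Gaussian pores at high sampling rates, geometric durations reduce the information available from each read from $\rho/2$ by exactly $\ln\rho+\psi(1+1/\rho)$ nats per base.

The capacity of a fixed scalar pore remains open. Its alignment weights are correlated across states, so the invariant laws of Section III do not apply. The solvable model nevertheless bounds its segmentation penalty.

## Appendix A. Frame Bounds

**Lemma A1.** For every memoryless read-out, (9) holds. The lower and upper limits of $I(B^m;\mathbf Y)/m$ under uniform inputs satisfy the same bounds.

*Proof.* Divide the input into $J=\lfloor m/n\rfloor$ frames and a remainder. Let $G$ now list the block output lengths of all $J$ frames.

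If $G$ is revealed, the frame outputs are conditionally independent given their states. Hence, for every input law,
$$I(B^m;\mathbf Y)\le Jn\overline I+(n+\tau)\ln q.$$
Together with $H(B^m)\le m\ln q$ and Fano's inequality, this proves the upper bounds.

For the lower bounds, let $\kappa$ be the posterior of the bases of one frame under the uniform law, given its initial state, outputs and block lengths. Define
$$\hat P(b^m\mid\mathbf y)=q^{-(m-Jn)}\sum_{\gamma}\mathbb P(G=\gamma)\prod_{j=1}^J\kappa_j(b^m,\mathbf y,\gamma).$$
The sum is over lists $\gamma$ that fit within the lengths of $\mathbf y$. The factor $\kappa_j$ evaluates $\kappa$ on frame $j$, with the initial state determined by the preceding bases and the output cut according to $\gamma$. Summing over the frames from last to first shows that $\sum_{b^m}\hat P(b^m\mid\mathbf y)\le1$.

Take uniform bases and keep only the term $\gamma=G$. This gives
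$$\ln\big(q^m\hat P(B^m\mid\mathbf Y)\big)\ge\ln P(G)+\sum_{j=1}^J\ln(q^n\kappa_j).$$
The summands are almost surely finite and finitely dependent. After the first $\lceil\tau/n\rceil$ frames, they are identically distributed and integrable, with mean equal to the single-frame information in $\underline I$. By the law of large numbers, the right side divided by $m$ converges in probability to $\underline I$.

Fix $R<R'<\underline I$. The true input passes the test $q^m\hat P(b^m\mid\mathbf Y)\ge e^{mR'}$ with probability tending to one. By Markov's inequality, an independent uniform word passes with probability at most $e^{-mR'}$. A random code of rate $R$ with this threshold decoder thus has vanishing error probability. Data processing applied to the same test gives $I(B^m;\mathbf Y)\ge(1-o(1))mR'-\ln2$. ∎
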